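# Combining cluster sampling and link-tracing sampling to estimate the size of a hidden population: efficient estimation under heterogeneity of unknown form, and the number of sites it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the design of Félix-Medina and Thompson (2004), $n$ sites are sampled from a frame that covers only part of a hidden population of size $\tau$, and the people found there name other members. Existing estimators of the uncovered part rely on a parametric law for the heterogeneity of the link-probabilities. We study the Rasch model in which this law is common to the covered and uncovered parts but is otherwise arbitrary, and in which all $2n$ site effects are unknown. We construct estimators of $\tau$ that are asymptotically normal at the parametric rate whenever $n\ge C\log\tau$, and whose variances approach the semiparametric efficiency bound. For separated site effects we find the exact number of sites required. In particular, if the logits of the two parts differ by $\delta$, $0<|\delta|<4$, and the sites are otherwise alike, the parametric rate is attainable above $n=\log\tau/\{4\log\coth(|\delta|/8)\}$ and unattainable below it. If the person effects may also have different scales in the two parts, $\tau$ can still be estimated consistently, but at no polynomial rate.

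## 1 Introduction

People who inject drugs, sex workers and the homeless appear on no list from which a sample could be drawn. They do know one another, and link-tracing sampling uses this by asking sampled people to name others. Félix-Medina and Thompson (2004) started the tracing from a cluster sample of gathering sites, and did not require the frame of sites to cover the population. The cluster sample already gives an unbiased estimator of the number $\tau_1$ of covered people. The real difficulty is the number $\tau_2$ of people outside the frame.

Those authors assumed that everyone in a given portion of the population is equally easy to name. Félix-Medina and Domínguez-Molina (2012) introduced latent classes, and Félix-Medina et al. (2015) used the Rasch model with normal person effects of Coull and Agresti (1999). Following Sanathanan (1972), Félix-Medina (2015) proved asymptotic normality of the maximum likelihood estimators for parametric models with a fixed number $n$ of sampled sites. He proposed the case $n\to\infty$ for future study.

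In all these models the likelihood factorizes, and $\tau_2$ is estimated as in an ordinary capture-recapture study. The estimate therefore rests on the form assumed for the heterogeneity. Link (2003) showed that different forms can fit equally well and give very different sizes. Identifiability holds within special families (Holzmann et al. 2006), but for an unrestricted law only lower bounds can be estimated (Mao and Lindsay 2007; Farcomeni and Tardella 2012).

This design offers a way out that ordinary capture-recapture lacks. The cluster sample finds people whether or not anyone names them, so the covered portion can calibrate the uncovered one. In this work we assume that the person effects have the same law $G$ in both portions, and we leave $G$ unspecified. The site effects may differ between portions, so people outside the frame may be much harder to name. We prove four results.

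1. For every $G$, the size $\tau$ can be estimated with relative error of order $\tau^{-1/2}$, with a normal limit and valid two-sided intervals, as soon as $n\ge C\log \tau$. No upper bound on $n$ is needed, so sites of bounded size are covered (Theorem 1).
2. The estimators come arbitrarily close to the efficiency bound that would apply if the site effects were known up to a shift (Theorem 2).
3. For separated site effects, the best possible relative error is $\tau^{-1/2}+W^{1+o(1)}$, where $W$ is an explicit product over the sites. This gives the exact constant in front of $\log\tau$ (Theorem 3).
4. If the two laws agree only up to a change of scale, as in the full model of Félix-Medina et al. (2015), then without normality consistency survives but every polynomial rate is lost (Theorem 4).

Several ingredients have precedents. Wolter (1990) shared a dependence parameter between two groups, and Laska and Meisner (1993) calibrated capture probabilities with planted individuals. Our starting weights are the thinning weights of Good and Toulmin (1956). For exactly Poisson counts, identifying $\tau_2/\tau_1$ with them is elementary, but here they would require $n\gg\tau^{1/2}$. Linear programming and duality were applied to unseen species by Efron and Thisted (1976) and Polyanskiy and Wu (2019). In panel models, Davezies et al. (2021) obtained exponentially short bounds on average effects from Chebyshev approximation, and Dhaene and Weidner (2023) studied approximate moment conditions. Our problem requires matching two samples to each other, one of them truncated, and the sharp constant comes from using the sites of both at once.

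The paper is organized as follows. Section 2 describes the design, and Section 3 gives the model and the estimators. Section 4 contains the four theorems. Section 5 deals with variance estimation, and Section 6 discusses the scope of the results.

## 2 Link-tracing sampling design

A population $U$ of $\tau$ people has two portions. Each of the $\tau_1$ people in $U_1$ belongs to exactly one of the $N$ sites of a frame. The $\tau_2$ people in $U_2$ belong to none. A simple random sample of $n$ sites $A_1,\dots,A_n$ is drawn without replacement, and the $M$ people in those sites form the set $S_0$.

A person outside $A_i$ is *linked* to $A_i$ if someone in $A_i$ names that person. Let $T_j$ be the number of sampled sites to which person $j$ is linked. Let $S_1$ and $S_2$ be the sets of people with $T_j\geq1$ in $U_1-S_0$ and in $U_2$, and let $R_1$ and $R_2$ be their sizes. For everyone in $S_0\cup S_1\cup S_2$ we observe the links, the portion, and the sampled site, if any, to which the person belongs.

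## 3 Estimators of the population size

### 3.1 Probability models

We keep the multinomial model for the site sizes: the members of $U_1$ are assigned to the $N$ sites independently and uniformly. Independently of this, each person $j\in U$ receives a *visibility* $\lambda_j\in[0,\infty)$. The visibilities are independent with unknown law $G_\tau$. Given the visibilities, the links are independent, and person $j\in U_k-A_i$ is linked to $A_i$ with probability

$$p_{ij}^{(k)}=\frac{u_{ki}\lambda_j}{1+u_{ki}\lambda_j}.\tag{1}$$

This is the Rasch model with site effects $\log u_{ki}$ and person effects $\log\lambda_j$. A degenerate $G_\tau$ gives the homogeneous model. A lognormal $G_\tau$ gives the model of Félix-Medina et al. (2015) with $\sigma_1=\sigma_2$.

After rescaling $\lambda$ we may write $u_1=a$ and $u_2=c_\tau b$, where $\sum a_i=\sum b_i=1$. These parameters are unknown. We assume that, for a known $K>1$, we have $c_\tau\in[1/K,K]$ and

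$$a,b\in\mathcal A=\Big\{a:\ \sum a_i=1,\quad 1/K\le na_i\le K\Big\}.$$

For a vector $u$ put $Z_u(\lambda)=\prod_i(1+u_i\lambda)=\sum_te_t\lambda^t$. If $T$ is a sum of independent Bernoulli variables with means $p_i=u_i\lambda/(1+u_i\lambda)$, the mean of $h(T)$ is

$$P_uh(\lambda)=\sum_{t=0}^nh(t)e_t\lambda^t\Big/Z_u(\lambda).$$

These means form the space $\mathcal V(u)$ of ratios of polynomials of degree at most $n$ to $Z_u$.

### 3.2 Estimator of $\tau_1$

A member of $S_0$ has no link to his or her own site, and that site is uniform among the $n$ sampled ones. Hence, for any function $g$,

$$E\{g(T_j)\mid\lambda_j,\ j\in S_0\}=P_a\bar g(\lambda_j),\qquad \bar g(t)=g(t)-\frac tn\{g(t)-g(t-1)\}.\tag{2}$$

Let $M_0$ be the number of people in $S_0$ with no link, and $R_{11}$ the number in $S_1$ with exactly one. By (2) with $g(t)=1\{t\ge1\}$, the following estimator is unbiased for $\tau_1$:

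$$\hat\tau_1=\frac NnM_0+(M-M_0)+R_1-\frac{R_{11}}n.$$

### 3.3 Matched counts

Fix $0<s_0\le1/(2K)$. Put $I=[s_0/2,s_0]$ and $g_s(t)=1-(1-s)^t$.

If the numbers of links were Poisson, then $g_s(T_j)$ in $U_1$ and $g_{s/c_\tau}(T_j)$ in $U_2$ would both have conditional mean $1-e^{-s\lambda_j}$. Since $g_s(0)=0$, both totals would be observed, and their ratio would estimate $\theta_\tau=\tau_2/\tau_1$. Under (1) the two means differ by a term of order $1/n$, which we now remove.

Among the people in $S_1$ with exactly one link, compute the proportions linked to each site. Let $\hat a$ be an $\ell_1$-nearest point of $\mathcal A$ to this vector, and define $\hat b$ in the same way from $S_2$. Put

$$\mathcal H=\{h:\ h(0)=0,\ |h(t)|\le n^{-2/3}/t\ \text{ for }1\le t\le n\},$$

$$D(s,a,cb)=\min_{h_1,h_2\in\mathcal H}\ \sup_{\lambda\ge0}\big|P_a(g_s+h_1)(\lambda)-P_{cb}(g_{s/c}+h_2)(\lambda)\big|.\tag{3}$$

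This is a semi-infinite linear program. For $s\in I$ and a trial value $c\in[1/K,K]$, let $(\hat h_1,\hat h_2)$ be its solution of least Euclidean norm at $(\hat a,c\hat b)$. The matched counts are

$$Y_1(s,c)=\sum_{j\in S_0}g_s(T_j)+\frac{1}{1-n/N}\sum_{j\in S_1}\Big(g_s+\hat h_1-\frac nN\bar g_s\Big)(T_j),$$

$$Y_2(s,c)=\sum_{j\in S_2}(g_{s/c}+\hat h_2)(T_j).$$

By (2), when $h_1$ is fixed, each member of $U_1$ contributes to $Y_1$ a term with conditional mean $P_a(g_s+h_1)(\lambda_j)$.

### 3.4 Estimators of $\tau=\tau_1+\tau_2$

Let $(\tilde\theta,\tilde c)$ minimize $\int_I\{Y_2(s,c)-\theta Y_1(s,c)\}^2ds$ over $\mathbb R\times[1/K,K]$, up to an additive error of at most $1$. The *initial estimator* is $\tilde\tau=\hat\tau_1(1+\tilde\theta)$.

Given distinct points $s_1,\dots,s_m\in I$ and weights $\hat\omega_1,\dots,\hat\omega_m$, the *refined estimator* is $\hat\tau=\hat\tau_1(1+\hat\theta)$, where

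$$\hat\theta=\tilde\theta+\hat\tau_1^{-1}\sum_{l=1}^m\hat\omega_l\{Y_2(s_l,\tilde c)-\tilde\theta Y_1(s_l,\tilde c)\}.$$

The best weights are given in Section 5.

## 4 Asymptotic properties of the estimators

We first set the asymptotic framework and show that the discrepancy (3) is exponentially small. Asymptotic normality and efficiency follow. We then determine how many sites are needed, and finally we let the scales of the person effects differ.

### 4.1 Basic assumptions

We consider sequences of populations and designs that satisfy the following conditions.

**A.** $\tau\to\infty$ and $\tau_k/\tau\to\alpha_k\in(0,1)$, $k=1,2$.

**B.** $n\to\infty$ and $n/N\to f\in(0,1)$.

**C.** $a,b\in\mathcal A$ and $c_\tau\to c_0\in(1/K,K)$.

**D.** $G_\tau$ converges weakly to a probability law $G$ on $[0,\infty)$ with $G(\{0\})<1$.

The link-probabilities are of order $1/n$, as they are when each respondent names a bounded number of people. A nonvanishing fraction of the population is never observed. The law $G$ may have infinite mean, and it may have an atom at zero, which represents people whom nobody would name. Letting $G_\tau$ vary makes the results locally uniform.

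Put $\theta_0=\alpha_2/\alpha_1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### 4.2 A bound on the discrepancy

In this subsection $u=cb$, with $b\in\mathcal A$ and $c\in[1/K,K]$ arbitrary, and $s\in I$. The case $c=1$ covers $U_1$.

Put $r_t=e_{t-1}/e_t$. The identity $te_t=\sum_{|A|=t-1}\big(\prod_{i\in A}u_i\big)\sum_{i\notin A}u_i$ gives

$$r_t\ge t/c\quad(1\le t\le n),\qquad r_t\le 2Kt\quad\big(t\le n/(5K^3)\big).\tag{4}$$

**Lemma 1.** *Let $\log^2n<t_*\le n$, and let $F$ be a function such that $FZ_u$ is entire. Suppose that, for complex $\lambda$,*

*(i) $F(\lambda)=e^{-s\lambda}\{1+O(|\lambda|^2/n)\}+O(e^{-\kappa n})$ when $|\lambda|\le K\log^2n$;*

*(ii) $|F(\lambda)Z_u(\lambda)|\le CZ_u(|\lambda|)e^{-\kappa\min(|\lambda|,n)}$ when $|\lambda|\le r_{t_*}$.*

*Write the coefficient of $\lambda^t$ in $FZ_u$ as $F_{[t]}e_t$, and put $w(t)=F(0)-F_{[t]}1\{t\le t_*\}$. Then $w-g_{s/c}\in\mathcal H$ for all $n$ beyond a bound that depends only on $K$, $s_0$ and the constants in (i) and (ii).*

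*Proof.* Clearly $w(0)=0$, and $F(0)=1+O(e^{-\kappa n})$.

Let $1\le t\le\log^2n$. On the circle $|\lambda|=t/c$ we have $Z_u=e^{c\lambda}\{1+O(n^{-1}\log^4n)\}$, and hence $FZ_u=e^{(c-s)\lambda}+O(e^tn^{-1}\log^4n)$. Cauchy's estimate and Stirling's formula give

$$F_{[t]}e_t=\frac{c^t}{t!}\{(1-s/c)^t+O(n^{-1}\log^5n)\},\qquad e_t=\frac{c^t}{t!}\{1+O(n^{-1}\log^5n)\}.$$

Thus $w(t)-g_{s/c}(t)=O(n^{-1}\log^5n)$, which is small enough.

By Newton's inequalities $r_t$ is nondecreasing. So $e_tr_t^t$ is a largest term of $Z_u(r_t)$, and Cauchy's estimate gives

$$|F_{[t]}|\le(n+1)\max_{|\lambda|=r_t}|FZ_u|\big/Z_u(r_t).\tag{5}$$

For $t>\log^2n$, (4), (5) and (ii) show that $F_{[t]}1\{t\le t_*\}=o(n^{-2})$. Also $(1-s/c)^t=o(n^{-2})$, and the result follows. ∎

**Lemma 2.** *There is $\kappa=\kappa(K,s_0)>0$ such that, for all large $n$, $D(s,a,cb)\le e^{-\kappa n}$ for all $s\in I$, $a,b\in\mathcal A$ and $c\in[1/K,K]$.*

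*Proof.* Take $F=e^{-s\lambda}$ and $t_*=\lfloor n/(5K^3)\rfloor$. For $\lambda=re^{\mathrm iy}$,

$$\frac{|1+u_i\lambda|^2}{(1+u_ir)^2}=1-\frac{2u_ir(1-\cos y)}{(1+u_ir)^2}.\tag{6}$$

If $r\le r_{t_*}$, then $u_ir\le0.4$ by (4), so $\sum_i u_ir/(1+u_ir)^2\ge cr/2\ge sr$. Therefore $|FZ_u|\le e^{-sr}Z_u(r)$, and Lemma 1 applies.

It remains to show that $P_uw=1-e^{-s\lambda}+O(e^{-\kappa n})$ uniformly in $\lambda\geq0$, because the main term does not depend on $u$.

The Taylor coefficients of $FZ_u$ are dominated by those of $e^{2K\lambda}$. For $\lambda\le t_*/(12K)$ the error is thus at most $\sum_{t>t_*}(t_*/6)^t/t!\le2^{-t_*}$.

For larger $\lambda$ we have $\sum p_i\ge\kappa n$. By (4) and (5), $|1-P_uw|\le(n+1)Ee^{-sT/c}$. This bound and $e^{-s\lambda}$ are both exponentially small. ∎

### 4.3 Asymptotic normal distribution of the estimators

Put $\mathcal L(s)=\int e^{-s\lambda}dG$, $\Phi=1-\mathcal L$ and $J(s)=(\Phi(s),s\Phi'(s))^\top$. The two components of $J$ are analytic on $(0,\infty)$. They are linearly independent, because as $s\to\infty$ the first has a positive limit while the second is positive and tends to zero.

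Call a finite signed measure $\omega$ on $I$ *admissible* if $\int J\,d\omega=(1,0)^\top$. One example is $\tilde\omega(ds)=(1,0)\big(\int_IJJ^\top\big)^{-1}J(s)\,ds$. Define

$$\Sigma(s,s')=\frac{\alpha_2^2}{\alpha_1}\{\mathcal L(s+s'-ss')-\mathcal L(s)\mathcal L(s')\}+\alpha_2\{\mathcal L(s+s'-ss'/c_0)-\mathcal L(s)\mathcal L(s')\},$$

$$\sigma^2(\omega)=\frac{(1-f)\mathcal L(1)}{f\alpha_1}+\iint\Sigma(s,s')\,\omega(ds)\,\omega(ds').\tag{7}$$

**Theorem 1.** *Assume A–D, and let $\kappa$ be as in Lemma 2. Then*

$$\tilde\tau/\tau-1=O_p(\tau^{-1/2}+e^{-\kappa n}).$$

*If $n\ge\kappa^{-1}\log\tau$, then*

$$\tau^{-1/2}(\tilde\tau-\tau)\overset{D}{\to}N(0,\sigma^2(\tilde\omega)).$$

*If in addition the weights $\hat\omega_l$ converge in probability to the masses of an admissible $\omega$ on $\{s_1,\dots,s_m\}$, then*

$$\tau^{-1/2}(\hat\tau-\tau)\overset{D}{\to}N(0,\sigma^2(\omega)).$$

*Proof.* **Step 1: the site effects.** Whatever the visibility, a person in $S_1$ with exactly one link is linked to $A_i$ with probability $a_i$. The same holds in $S_2$ with $b_i$. The numbers of such people are of exact order $\tau$, and projection on $\mathcal A$ at most doubles the $\ell_1$ error. So

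$$\|\hat a-a\|_1+\|\hat b-b\|_1=O_p\big((n/\tau)^{1/2}\big).\tag{8}$$

Let $u,u'$ have entries in $[1/(K^2n),K^2/n]$, let $h\in\mathcal H$, and let $x\in[s_0/(2K),1/2]$. We claim that, uniformly in $\lambda$,

$$|P_uh-P_{u'}h|\le Cn^{-2/3}\|u-u'\|_1,\tag{9}$$

$$|P_ug_x-P_{u'}g_x|\le Cn^{-1}\|u-u'\|_1\quad\text{if }\textstyle\sum u_i=\sum u_i'.\tag{10}$$

Write $\bar\lambda=\min(\lambda,n)$. Then $p_i\asymp\bar\lambda/n$ and $\partial p_i/\partial u_i\le C\bar\lambda$. If $T'$ is the count without site $i$,

$$\frac{\partial P_uh}{\partial u_i}=\frac{\partial p_i}{\partial u_i}\,E\{h(T'+1)-h(T')\}.$$

We have $|h(t+1)-h(t)|\le3n^{-2/3}/(1+t)$, and $E(1+T')^{-1}=\int_0^1Ez^{T'}dz\le1/ET'\le C/\bar\lambda$. This proves (9).

Next, $1-P_ug_x=\prod(1-xp_i)\le e^{-\kappa\bar\lambda}$, and

$$\frac{\partial P_ug_x}{\partial u_i}=(1-P_ug_x)\,\frac{x\lambda}{\{1+(1-x)u_i\lambda\}(1+u_i\lambda)}.$$

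The last fraction varies by at most $C\bar\lambda^2/n$ as $i$ varies. So the coordinates of the gradient are equal up to $O(1/n)$, which proves (10). The same formulas show that, uniformly in $\lambda$, $b$, $c$ and $x$,

$$P_{cb}g_x\to1-e^{-cx\lambda},\qquad \partial P_{cb}g_x/\partial c\to x\lambda e^{-cx\lambda}.\tag{11}$$

**Step 2: the fluctuations.** Let $N_t$ count the people with $T_j=t$ in any one of $U_1$, $U_1-S_0$ and $U_2$. It is binomial, so

$$E\sup_{h\in\mathcal H}\Big|\sum_th(t)(N_t-EN_t)\Big|\le n^{-2/3}\sum_{t\ge1}\frac{(EN_t)^{1/2}}t\le Cn^{-2/3}\tau^{1/2}.\tag{12}$$

Put $\Delta_k(x)=\sum_{j\in U_k}\{g_x(T_j)-Eg_x(T_j)\}=-\sum_{t\ge0}(1-x)^t(N_t-EN_t)$. By the same argument, $\Delta_k$ and its derivative are $O_p(\tau^{1/2})$ uniformly in $x$.

**Step 3: an expansion.** The weight that $Y_1$ gives to members of $S_1$ differs from $g_s$ by a bounded multiple of an element of $\mathcal H$. Put $\mu=\int P_{\hat a}(g_s+\hat h_1)\,dG_\tau$, which is $\Phi(s)+o(1)$.

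Since $n^{-2/3}(n/\tau)^{1/2}=o(\tau^{-1/2})$, (8)–(10) and (12) give, uniformly in $s$ and $c$,

$$Y_1=\tau_1\mu+\Delta_1(s)+o_p(\tau^{1/2}),$$

$$\begin{aligned}Y_2={}&\tau_2\mu+\Delta_2(s/c)+\tau_2\int(P_{c_\tau b}-P_{cb})g_{s/c}\,dG_\tau\\&+O\big(\tau D(s,\hat a,c\hat b)+\tau n^{-2/3}|c-c_\tau|\big)+o_p(\tau^{1/2}).\end{aligned}$$

Let $\Gamma(s,\theta,c)=(Y_2-\theta Y_1)/\tau_1$. By (11) and Lemma 2,

$$\Gamma=\theta_0\Phi(sc_0/c)-\theta\Phi(s)+(1+|\theta|)o_p(1).$$

If the limit vanishes on $I$, then by analyticity it vanishes for all $s>0$. Letting $s\to\infty$ gives $\theta=\theta_0$, and strict monotonicity of $\Phi$ then gives $c=c_0$. The display also shows that $\tilde\theta=O_p(1)$. By compactness, $(\tilde\theta,\tilde c)\overset P\to(\theta_0,c_0)$.

Let $D_\tau$ be any sequence such that $D(s,\hat a,c\hat b)=O_p(D_\tau)$, uniformly over $s\in I$ and over $c$ in any shrinking neighborhood of $c_\tau$. By Lemma 2 we may take $D_\tau=e^{-\kappa n}$. Put

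$$\xi=\big(\theta-\theta_\tau,\ \theta_0(c-c_\tau)/c_0\big)^\top,\qquad \Delta(s)=\{\Delta_2(s/c_0)-\theta_0\Delta_1(s)\}/\tau_1.$$

The second part of (11) gives, uniformly in $s$ as $\xi\to0$,

$$\Gamma(s,\theta,c)=\Delta(s)-J(s)^\top\xi+O_p(D_\tau)+o_p(\tau^{-1/2}+|\xi|).\tag{13}$$

The $L^2(I)$ norm of $\Gamma$ at the minimizer $\tilde\xi$ exceeds its norm at $\xi=0$ by at most $1/\tau_1$. Since $\int_IJJ^\top$ is nonsingular, $\tilde\xi=O_p(\tau^{-1/2}+D_\tau)$. Also $\hat\tau_1-\tau_1=O_p(\tau^{1/2})$, and the first assertion follows.

**Step 4: the limit law.** Suppose $D_\tau=o(\tau^{-1/2})$. Compare $\tilde\xi$ with the least squares coefficient of $\Delta$ on $J$ in $L^2(I)$. By (13) and Pythagoras' theorem they differ by $o_p(\tau^{-1/2})$. Hence

$$\tilde\theta-\theta_\tau=\int\Delta\,d\tilde\omega+o_p(\tau^{-1/2}).$$

Substituting (13) in the definition of $\hat\theta$, and using admissibility, gives the same representation for $\hat\theta$ with $\omega$ in place of $\tilde\omega$.

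For either measure put $\psi_1=\int g_s\,d\omega$ and $\psi_2=\int g_{s/c_0}\,d\omega$. Up to $o_p(\tau^{1/2})$, the error in estimating $\tau$ is

$$\frac{\hat\tau_1-\tau_1}{\alpha_1}-\theta_0\sum_{j\in U_1}\{\psi_1(T_j)-E\psi_1(T_j)\}+\sum_{j\in U_2}\{\psi_2(T_j)-E\psi_2(T_j)\}.$$

This is a sum of bounded, centered, independent terms, one for each person.

In the *limit model* for one person, $\lambda\sim G$, and $T$ is Poisson with mean $\lambda$ in $U_1$ and $c_0\lambda$ in $U_2$. In $U_1$, membership of $S_0$ is an independent event of probability $f$. A person's contribution to $\hat\tau_1$ becomes

$$V=1\{T\ge1\}+f^{-1}1\{T=0,\ j\in S_0\}.$$

It has mean $1$ and variance $(1-f)\mathcal L(1)/f$. It is uncorrelated with $\psi_1(T)$ because $\psi_1(0)=0$. Lindeberg's theorem gives a normal limit with variance

$$\frac{\operatorname{Var}V}{\alpha_1}+\frac{\alpha_2^2}{\alpha_1}\operatorname{Var}\psi_1(T)+\alpha_2\operatorname{Var}\psi_2(T).\tag{14}$$

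By the Poisson generating function, this equals (7). ∎

### 4.4 Asymptotic efficiency

Let $s_1,s_2,\dots$ be distinct points of $I$. By analyticity, $J(s_1),\dots,J(s_m)$ span $\mathbb R^2$ for large $m$. Let $\sigma_m^2$ be the minimum of (7) over admissible measures on the first $m$ points, and let $\sigma_*^2=\lim_m\sigma_m^2$.

**Theorem 2.** *Assume A–D. Suppose that $G$ has finite mean and that its support has an accumulation point in $(0,\infty)$. Let $L(x)\geq0$ be bounded, continuous and nondecreasing in $|x|$. Then every estimator $\check\tau$, even one that uses $a$ and $b$, satisfies*

$$\sup\ \limsup\ E\,L\{\tau^{-1/2}(\check\tau-\tau)\}\ \ge\ E\,L(\sigma_*Z),\qquad Z\sim N(0,1).$$

*The supremum is over the sequences that satisfy A–D with the given $n,N,a,b$ and the given limits.*

*Proof.* **Step 1: local alternatives.** Start from $G_\tau=G$. Take real $x_1,x_2,y$ and a bounded $v$ with $\int v\,dG=0$. Replace $\tau_k$, $c_\tau$ and $dG$ by

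$$\tau_k'=\tau_k+\lfloor x_k\tau_k\tau^{-1/2}\rfloor,\qquad c_\tau(1+y\tau^{-1/2}),\qquad(1+v\tau^{-1/2})\,dG.$$

The size changes by $\{\dot\tau+o(1)\}\tau^{1/2}$, where $\dot\tau=\alpha_1x_1+\alpha_2x_2$.

Let $O_k$ be the event that a person in $U_k$ is not observed, and let $\pi_k$ be its probability. In the limit model put

$$\ell_1^0=E\{v(\lambda)\mid T\},\qquad\ell_2^0=E\{v(\lambda)+y(T-c_0\lambda)\mid T\},\qquad \ell_k=\ell_k^0+x_k(1-1_{O_k}/\pi_k).$$

We claim that the alternatives are locally asymptotically normal with information $\|\ell\|^2=\alpha_1E\ell_1^2+\alpha_2E\ell_2^2$.

First keep the sizes fixed. Since $\tau G(\lambda>\tau)\to0$, we may leave $c_\tau$ unchanged for people with $\lambda>\tau$, at a vanishing cost in total variation. For the others, with $\epsilon=y\tau^{-1/2}$, the likelihood ratio of the links given $\lambda$ is

$$\prod_i\Big\{1+\frac{\epsilon(X_i-p_i)}{1+\epsilon p_i}\Big\},$$

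where the $X_i$ are the link indicators. By orthogonal expansion, this differs from $1+\epsilon\sum(X_i-p_i)$ by a term with conditional second moment at most $C(\lambda+\lambda^2)/\tau^2$. The integral of that bound over $\lambda\le\tau$ is $o(1/\tau)$.

Thus the likelihood ratio for one person, with $\lambda$ regarded as observed, is $1+\tau^{-1/2}(\text{score})+o(\tau^{-1/2})$ in $L^2$. These scores converge in law and in second moment, so their squares are uniformly integrable. The expansion and the uniform integrability survive conditioning on the person's site and links. By dominated convergence, the conditional scores converge to $\ell_k^0$. The usual expansion of the logarithm proves the claim for $x_1=x_2=0$.

Now let $n_k$ be the number of people observed in $U_k$, and let $\pi_k'$ be the perturbed value of $\pi_k$. Changing the size multiplies the likelihood by

$$\frac{\tau_k'!\,(\tau_k-n_k)!}{\tau_k!\,(\tau_k'-n_k)!}\,(\pi_k')^{\tau_k'-\tau_k}.$$

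The logarithm of this factor is

$$x_k\tau^{-1/2}\sum_{j\in U_k}\Big(1-\frac{1_{O_k}}{\pi_k}\Big)-\alpha_kx_k^2\frac{1-\pi_k}{2\pi_k}+\alpha_kx_kE(\ell_k^0\mid O_k)+o_p(1),$$

with the exact $\pi_k$ in the sum. Adding these terms proves the claim.

The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) now applies to the multiples of $(x_1,x_2,y,v)$. It bounds the supremum below by the expected loss of a centered normal variable with variance $\dot\tau^2/\|\ell\|^2$. So it suffices to show that $\sup\dot\tau^2/\|\ell\|^2\ge\sigma_*^2$.

**Step 2: the gradient.** We may assume this supremum is finite. By the Riesz theorem it equals $\|\chi\|^2$ for some pair $\chi=(w_1-1,w_2-1)$ of centered functions that satisfies $\langle\chi,\ell\rangle=\dot\tau$ for all alternatives.

Varying $x_k$ shows that $w_k=0$ on $O_k$. Varying $y$ and $v$ gives

$$E\{w_2(T)(T-c_0\lambda)\}=0,\qquad \alpha_1E(w_1\mid\lambda)+\alpha_2E(w_2\mid\lambda)=1\quad G\text{-a.e.}$$

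For some $\lambda_0>0$ we have $\Pr(T=t)\ge\kappa\lambda_0^t/t!$. Square integrability gives $|w_k|\le C(t!/\lambda_0^t)^{1/2}$ on $\{T=t\}$, so both conditional means are entire in $\lambda$. The last identity therefore holds for every $\lambda$. At $\lambda=0$ it shows that $w_1=1/(f\alpha_1)$ for a member of $S_0$ with $T=0$.

On $\{T\ge1\}$ replace $w_1$ by $E(w_1\mid T)$. This preserves the identities and does not increase $\|\chi\|$. We can now write $w_1=V/\alpha_1-\theta_0\psi_1(T)$ and $w_2=\psi_2(T)$, where $\psi_k(0)=0$ and

$$E(\psi_1\mid\lambda)\equiv E(\psi_2\mid\lambda),\qquad E\psi_2=1,\qquad E\{\psi_2(T)(T-c_0\lambda)\}=0.\tag{15}$$

The squared norm of this pair is (14).

**Step 3: approximation.** Suppose $c_0\le1$. The count in $U_2$ can be generated by thinning the count in $U_1$. By (15) and completeness of the Poisson family, $\psi_1$ is the conditional mean of $\psi_2$ given the unthinned count. This map is an $L^2$ contraction, and it sends $g_{s/c_0}$ to $g_s$.

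The functions $g_{s_l/c_0}$ span a dense subspace of $\{\psi\in L^2:\psi(0)=0\}$. Indeed, if $\psi$ is orthogonal to all of them, then $\sum_{t\ge1}\psi(t)\Pr(T=t)(1-z^t)$ has infinitely many zeros in a compact subset of the unit disc, and so $\psi=0$.

Hence $(\psi_1,\psi_2)$ is an $L^2$ limit of finite combinations of the pairs $(g_{s_l},g_{s_l/c_0})$. If $c_0>1$, the same follows by exchanging the portions.

The last two functionals in (15) are continuous, because $G$ has finite mean. Their values at $g_{s/c_0}$ form the vector $J(s)$. A vanishing adjustment therefore makes the combinations admissible. So (14) is at least $\sigma_*^2$. ∎

### 4.5 The number of sites required

We now assume that the site effects of the two portions are separated.

**E.** There are a constant $d>0$ and numbers $u_0=u_0(\tau)>0$ such that $x_{ki}=\log(u_0/u_{ki})$ satisfies

$$-2\le x_{1i}\le-d,\qquad d\le x_{2i}\le2,\qquad\sum_{k,i}\frac1{\sinh(x_{ki}/2)}=0,$$

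or satisfies these conditions with the portions exchanged. The two cases are symmetric, and we treat the first. Put

$$W=\prod_{k=1}^2\prod_{i=1}^n\tanh\frac{|x_{ki}|}4 .$$

The equation in E says that $u_0$ maximizes this product over the gap between the two sets of site effects. Note that $W\le e^{-n}$.

**Theorem 3.** *Assume A–E.*

*(a) For every $\eta\in(0,1)$ there is $s_*=s_*(\eta,d,K)>0$ such that, if $s_0\le s_*$,*

$$\tilde\tau/\tau-1=O_p(\tau^{-1/2}+W^{1-\eta}).$$

*If also $W^{1-\eta}=o(\tau^{-1/2})$, both normal limits in Theorem 1 hold without the condition $n\ge\kappa^{-1}\log\tau$.*

*(b) If $W\ge\tau^{-1/2}$, there are two sequences that satisfy A–E, with the given $n,N,a,b,c_\tau$ and the given limits, such that no estimator has relative error $o_p(W/n^2)$ under both.*

In (b) we have $n\le\log\tau$, so the transition occurs at $W=\tau^{-1/2+o(1)}$. For example, let $a_i=b_i=1/n$ and $c_\tau=e^\delta$, with $0<|\delta|<4$. Then $W=\tanh(|\delta|/8)^{2n}$, and the threshold is

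$$n^*=\frac{\log\tau}{4\log\coth(|\delta|/8)}.$$

For fixed $\epsilon>0$, every variance $\sigma_m^2$ is attainable if $n\ge(1+\epsilon)n^*$. If $n\le(1-\epsilon)n^*$, no estimator has relative error $O_p(\tau^{-1/2})$ along all sequences with the given limits.

Both parts of the proof use the variable $z=-u_0\lambda$. The half-line $\lambda\geq 0$ becomes $z\le0$. The zeros $z_{ki}=e^{x_{ki}}$ of $Z_{u_k}$ lie in $(0,1)$ for $k=1$ and in $(1,\infty)$ for $k=2$. With the principal square root, put

$$B=B_1B_2,\qquad B_k(z)=\prod_i\frac{\sqrt z-\sqrt{z_{ki}}}{\sqrt z+\sqrt{z_{ki}}}.$$

Each factor has modulus at most $1$, with equality on $z\le0$. On a circle $|z|=r$ its modulus is smallest at $z=r$. Also $|B(1)|=W$.

*Proof of (a).* It suffices to show that we may take $D_\tau=W^{1-\eta}+\tau^{-1}$ in the proof of Theorem 1. If $n>\tau^{1/4}$, this follows from Lemma 2. Otherwise (8) shows that the estimated site effects are uniformly consistent.

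It is therefore enough to prove that $D\le We^{\eta n}$ eventually, uniformly in $s\in I$, for any site effects within $o(1)$ of the true ones. From now on $u_k$, $z_{ki}$ and $B$ refer to these perturbed effects. They satisfy

$$d/2\le|x_{ki}|\le2.1,\qquad|B(1)|=We^{o(n)},\qquad\frac{d}{dx}\log|B(e^x)|\Big|_{x=0}=o(n).$$

We will choose small constants $\epsilon,\zeta,\rho,s_*$ in that order. In this proof $C$ depends only on $d$ and $K$.

**Step 1: a rational function that is very small on $z\le0$.** Delete $\lceil\epsilon n\rceil$ factors from $B_2$, and call the results $B_{2*}$ and $B_*=B_1B_{2*}$. The function $\log|B_*(e^x)|$ has derivative at least $\epsilon n/3$ at zero. Its second derivative is bounded by $Cn$ on $|x|\le d/4$. So there are fixed radii $1<r'<r''\le e^\epsilon$ and a constant $\kappa_0>0$ such that

$$|B_*(z)|\ge e^{\kappa_0n}|B_*(1)|\qquad\text{for }|z|\in\{r',r''\}.\tag{16}$$

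Take $\zeta\le\min(\epsilon,\kappa_0/2)$.

Let $Q=B_*+1/B_*$, the classical Chebyshev–Markov function. It is even in $\sqrt z$, and hence rational in $z$. It is bounded at infinity, and its poles are the retained $z_{ki}$, counted with multiplicity. Moreover $|Q|\le2/|B_*|$.

Put $q=\lceil s/u_0\rceil\le K^2s_*n+1$ and

$$\varphi=(1+s\lambda/q)^{-q}=(1-z/z_0)^{-q},\qquad z_0=1+O(1/n).$$

Let $\mathbb D$ be the disc $|z-1|\le2\rho$, where $1+2\rho<r'$. For small $\rho$, on $\mathbb D$ we have $e^{-C\rho n}\le|B_*(z)/B_*(1)|\le e^{C\rho n}$ and $|1/Q|\le2|B_*|$.

Define $\mathcal E$ to be $Q$ times the principal part of $\varphi/Q$ at $z_0$. For $|z-1|\ge2\rho$,

$$\mathcal E(z)=\frac{Q(z)}{2\pi\mathrm i}\oint_{|\xi-1|=\rho}\frac{\varphi(\xi)\,d\xi}{Q(\xi)(z-\xi)}.$$

On the contour $|\varphi|\le(4/\rho)^q$. Choose $\rho$ and then $s_*$ so that $4(4/\rho)^qe^{C\rho n}\le e^{\zeta n}$ for large $n$. Then

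$$|\mathcal E(z)|\le e^{\zeta n}\,|B_*(1)/B_*(z)|\qquad\text{for }|z-1|\ge2\rho.\tag{17}$$

In particular,

$$\sup_{z\le0}|\mathcal E(z)|\le We^{C\epsilon n}.\tag{18}$$

**Step 2: splitting between the portions.** The function $\varphi-\mathcal E$ is analytic at $z_0$ and vanishes at infinity. Partial fractions give

$$\varphi-\mathcal E=F_1+F_2,\qquad F_k\in\mathcal V(u_k),\qquad F_k(\infty)=0.$$

Given $z$, let $r$ be whichever of $r'$ and $r''$ is farther from $|z|$. The poles of $\varphi$ and $F_1$ lie inside the circle of radius $r$, and those of $F_2$ lie outside. By (16) and (17), $|\mathcal E|\le e^{-\kappa_0n/2}$ on that circle. Cauchy's formula gives, uniformly in $z$,

$$F_1=\varphi-\mathcal E\,1\{|z|<r\}+O(e^{-\kappa_0n/2}),\qquad F_2=-\mathcal E\,1\{|z|>r\}+O(e^{-\kappa_0n/2}).\tag{19}$$

**Step 3: the conditions of Lemma 1.** Put

$$\Pi_k=\frac{|Z_{u_k}(\lambda)|}{Z_{u_k}(|\lambda|)}=\prod_i\frac{|z_{ki}-z|}{z_{ki}+|z|}\le1.$$

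The ratio of a factor of $\Pi_k$ to the corresponding factor of $|B_k(z)|$ is $|\sqrt z+\sqrt{z_{ki}}|^2/(|z|+z_{ki})\le2$. Twice any factor of $|B_k(1)|$ is at most $2\tanh(2.1/4)<0.97$. We now bound the terms in (19).

- For $|z|\ge r'$ we have $|B_1(z)|\ge|B_1(1)|$. So (17) gives $|\mathcal E|\Pi_2\le e^{\zeta n}(0.97)^{n-\lceil\epsilon n\rceil}$.
- For $|z|\le r''$ we have $|B_{2*}(z)|\ge|B_{2*}(r'')|\ge e^{-C\epsilon n}|B_{2*}(1)|$. So $|\mathcal E|\Pi_1\le e^{(\zeta+C\epsilon)n}(0.97)^n$ for such $z$ outside $\mathbb D$.
- On $\mathbb D$, the maximum principle, (17) and (19) give $|F_1|\le3e^{2\zeta n}$. For small $\rho$ we also have $\Pi_1\le(0.8)^n$ there, because $\tanh(2.1/2)<0.8$.

For small $\epsilon$, the resulting three bounds are exponentially small.

It remains to bound $|\varphi|\Pi_1$ outside $\mathbb D$. Write $\lambda=|\lambda|e^{\mathrm iy}$ and $X(t)=2|z|t(1-\cos y)/(|z|+t)^2$. By (6),

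$$|\varphi|^2\Pi_1^2=(1+s|\lambda|/q)^{-2q}\,\{1-X(z_0)\}^{-q}\prod_i\{1-X(z_{1i})\}.$$

Since $|\log(z_{1i}/z_0)|\le\log9$, we have $X(z_{1i})\ge X(z_0)/9$. Outside $\mathbb D$ we also have $1-X(z_0)\ge\rho^2/9$. So the product of the last two factors is at most $\exp\{X(z_0)(9q/\rho^2-n/9)\}$, which is at most $1$ for small $s_*$. Thus $|\varphi|\Pi_1\le(1+s|\lambda|/q)^{-q}$.

Altogether, uniformly in complex $\lambda$,

$$|F_1|\Pi_1=O\big(e^{-\kappa\min(|\lambda|,n)}\big),\qquad|F_2|\Pi_2=O(e^{-\kappa n}).$$

For $|\lambda|\le K\log^2n$ we have $\Pi_k\ge e^{-C\log^2n}$. The same bounds then show that $F_1-\varphi$ and $F_2$ are exponentially small there. In that range $\varphi=e^{-s\lambda}\{1+O(|\lambda|^2/n)\}$.

**Step 4: conclusion.** Repeat Steps 1–3 with the portions exchanged, deleting factors from $B_1$ and using radii below $1$. This gives a second decomposition $\varphi-\mathcal E^\circ=F_1^\circ+F_2^\circ$ of the same $\varphi$. Now $F_2^\circ$ is the main term, $F_1^\circ$ is the small one, and $\mathcal E^\circ$ satisfies (18).

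The functions $F_1-F_1^\circ\in\mathcal V(u_1)$ and $F_2^\circ-F_2\in\mathcal V(u_2)$ both satisfy the conditions of Lemma 1 with $t_*=n$. Their difference is $\mathcal E^\circ-\mathcal E$. For $F\in\mathcal V(u)$, that lemma gives weights with $P_uw=F(0)-F$. Hence $D\le4We^{C\epsilon n}\le We^{\eta n}$ for small $\epsilon$ and large $n$. ∎

*Proof of (b).* Return to the true site effects. Let $\mathcal V_1=\mathcal V(u_1)$ and $\mathcal V_2=\{F\in\mathcal V(u_2):F(0)=0\}$. Write $\|\cdot\|$ for the supremum norm on $\lambda\ge0$, and also for the total variation of a measure. We claim that

$$\|F_2\|\le\frac{Cn}W\,\|F_1+F_2\|\qquad\text{for }F_k\in\mathcal V_k.\tag{20}$$

Put $F=F_1+F_2$. As a function of $\sqrt z$, the product $FB$ is bounded and analytic in the right half-plane. The maximum principle gives $|F|\le\|F\|/|B|$. Hence $|F|\le C\|F\|/W$ on the circles of radii $1$ and $1+1/n$.

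Given $z\le0$, choose one of these radii $r$ at distance at least $1/(2n)$ from $|z|$. Then

$$F_2(z)+F_1(\infty)=\frac1{2\pi\mathrm i}\oint_{|\xi|=r}\frac{F(\xi)\,d\xi}{\xi-z}+F(z)1\{|z|>r\}.$$

The right side is at most $Cn\|F\|/W$ in modulus. Subtracting the value at $z=0$ proves (20).

These spaces are finite-dimensional. So, after doubling $C$, the norm on the right of (20) can be taken over a long enough compact interval. By the Hahn–Banach and Riesz theorems, each finite positive measure $\mu$ has an associated signed measure $\nu[\mu]$ that annihilates $\mathcal V_1$, agrees with $\mu$ on $\mathcal V_2$, and has norm at most $(Cn/W)\|\mu\|$.

Let $\epsilon=\lfloor\tau_2W/n^2\rfloor/\tau_2\sim W/n^2$. Define

$$\mu_0=G,\qquad\nu_j=\epsilon\,\nu[\mu_j],\qquad\mu_{j+1}=\nu_j^-.$$

Then $\|\nu_j\|\le(C/n)^{j+1}$. The measures

$$H=\sum_j\mu_j,\qquad H'=H+\sum_j\nu_j=G+\sum_j\nu_j^+$$

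are positive. They have equal mass, since $1\in\mathcal V_1$. Normalize both to be probability laws. They converge to $G$ in total variation, and

$$\int F\,dH'=\int F\,dH\quad(F\in\mathcal V_1),\qquad\int F\,dH'=(1+\epsilon)\int F\,dH\quad(F\in\mathcal V_2).\tag{21}$$

Compare the populations $(\tau_1,\tau_2,H')$ and $(\tau_1,(1+\epsilon)\tau_2,H)$. Given $\lambda$, the probability of any link pattern in $U_1$, including in $S_0$, belongs to $\mathcal V_1$. The probability of any nonzero pattern in $U_2$ belongs to $\mathcal V_2$. By (21), the data have the same conditional law given $R_2$ in the two populations.

The laws of $R_2$ are $\mathrm{Bin}(\tau_2,(1+\epsilon)p)$ and $\mathrm{Bin}((1+\epsilon)\tau_2,p)$, where $p\to\Phi(c_0)\in(0,1)$. Their means are equal, and the ratio of their variances tends to one. By the local limit theorem, their total variation distance tends to zero. The two population sizes differ by $\epsilon\tau_2\asymp\tau W/n^2$, which proves (b). ∎

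### 4.6 Person effects with different scales

Replace $\lambda_j$ by $\lambda_j^\gamma$ in (1) for the people in $U_2$, where $\gamma\in[1/K,K]$ is fixed. This is the full model of Félix-Medina et al. (2015), with $\gamma=\sigma_2/\sigma_1$ and with an unknown law in place of the normal one.

**Theorem 4.** *Assume A–D in this model.*

*(a) There is an estimator $\check\tau$, which does not use $\gamma$, such that $\check\tau/\tau\overset P\to1$ along every such sequence.*

*(b) For Lebesgue-almost every $\gamma$, there are two sequences with the given $n,N,a,b,c_\tau$ and the given limits such that no estimator has relative error $O_p(\tau^{-\eta})$ under both, for any $\eta>0$. This holds even if $\gamma$ and the site effects are known.*

*Proof.* (a) Let $N_{kt}$ count the people in $U_k$ with $t\ge1$ links. For a probability law $H$ on $[0,\infty]$, let $\pi_t(H,c,\gamma')$ be the $H$-average of the Poisson probability of $t$ at mean $c\lambda^{\gamma'}$, taken as zero at $\lambda=\infty$. Minimize, to within $o(1)$,

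$$\sum_{t\ge1}2^{-t}\Big\{\Big|\frac{N_{1t}}{\hat\tau_1}-\pi_t(H,1,1)\Big|+\Big|\frac{N_{2t}}{\hat\tau_1}-\theta\,\pi_t(H,c,\gamma')\Big|\Big\}$$

over $H$, $\theta\ge0$ and $c,\gamma'\in[1/K,K]$. Put $\check\tau=\hat\tau_1(1+\check\theta)$.

The minimum tends to zero in probability, and each $\pi_t$ is continuous on a compact space. The sum $\sum_{t\ge1}\pi_tg_s(t)$ equals $\int_{(0,\infty)}(1-e^{-sc\lambda^{\gamma'}})\,dH$. Continuing analytically in $s$ and letting $s\to\infty$, we see that the $\pi_t$ determine $H((0,\infty))$.

At any limit point of the minimizers, the first terms therefore give $H((0,\infty))=G((0,\infty))>0$. This also keeps $\check\theta$ bounded. The second terms give $\theta H((0,\infty))=\theta_0G((0,\infty))$. Hence $\check\theta\overset P\to\theta_0$.

(b) For almost every $\gamma$ there is $\kappa>0$ such that $\operatorname{dist}(j\gamma,\mathbb Z)\ge\kappa e^{-j}$ for all $j\ge1$. Fix such a $\gamma$. Put

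$$r=\min\{(\log\tau)^{1/2},\ n/(2K^2)\}\to\infty,\qquad q=\lceil8\log\tau/\log r\rceil=o(\log\tau).$$

Define $\Lambda$ by $\max(\Lambda,\Lambda^\gamma)=r^{1/2}$. On $[0,\Lambda]$, let $\mathcal V_1$ be spanned by $1,\lambda,\dots,\lambda^q$ and let $\mathcal V_2$ be spanned by $\lambda^\gamma,\dots,\lambda^{q\gamma}$.

For distinct nonnegative exponents, the $L^2[0,1]$ distance from $y^\beta$ to the span of the $y^{\beta_l}$ is

$$(2\beta+1)^{-1/2}\prod_l\frac{|\beta-\beta_l|}{\beta+\beta_l+1}$$

(Borwein and Erdélyi 1995, Section 4.2). Take $\beta=j\gamma$, and let the $\beta_l$ be our other $2q$ exponents. The integer exponents contribute at least $\kappa e^{-q}2^{-q}(q-1)!$ to the numerator. The others contribute at least $(\gamma/2)^{q-1}(q-1)!$. The denominator is at most $(Cq)^{2q}$. So the distance is at least $C^{-q}$.

After rescaling to $[0,\Lambda]$, this gives $\|F_2\|\le C^q\|F_1+F_2\|$ for $F_k\in\mathcal V_k$. Repeat the construction leading to (21), starting from $G$ conditioned on $[0,\Lambda]$ and taking $\epsilon=\lfloor\tau_2C^{-q}/q\rfloor/\tau_2$. Then $\epsilon\to0$ and $\epsilon=\tau^{-o(1)}$. We obtain laws $H,H'\to G$, supported on $[0,\Lambda]$, that satisfy (21).

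The probabilities of the link patterns are power series in $x$, where $x=\lambda$ in $U_1$ and $x=\lambda^\gamma$ in $U_2$. On $|x|=r$ the sum of their moduli is at most $\prod_i(1+u_{ki}r)/(1-u_{ki}r)\le e^{3Kr}$. For $0\le x\le r^{1/2}$, truncation at degree $q$ therefore causes a total error of at most $e^{3Kr}r^{-q/2}\le\tau^{-3}$.

So the relations between pattern probabilities used in Theorem 3(b) hold up to $O(\tau^{-3})$ per person. The two laws of the data again merge in total variation, while the two sizes differ by the fraction $\tau^{-o(1)}$. ∎

## 5 Estimation of the variance and of the optimal weights

For $0<x\le1$ put

$$\hat{\mathcal L}(x)=1-\hat\tau_1^{-1}\sum_{j\in S_0\cup S_1}g_x(T_j).$$

By the Poisson limit and Step 2 of the proof of Theorem 1, $\hat{\mathcal L}$ and its derivative are consistent, uniformly on compact subsets of $(0,1]$. Substituting $\hat{\mathcal L}$, $\tilde c$, $n/N$ and $\hat\alpha_1=1-\hat\alpha_2=\hat\tau_1/\tilde\tau$ gives consistent estimators of $J$, $\Sigma$, $\tilde\omega$ and $\sigma^2(\tilde\omega)$. Write $\hat\sigma^2$ for the last of these. Whenever the normal limit holds, $\tilde\tau\pm1.96\,\hat\sigma\tilde\tau^{1/2}$ is an asymptotic 95% confidence interval.

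For the refined estimator, let $\mathbf J$ be the $m\times2$ matrix with rows $J(s_l)^\top$, assumed to have rank two. Let $\boldsymbol\Sigma=[\Sigma(s_l,s_{l'})]$. This matrix is positive definite, because the functions $1,g_{s_1},\dots,g_{s_m}$ are linearly independent. As in Hansen (1982), the weights

$$\hat\omega=\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf J}\big(\hat{\mathbf J}^\top\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf J}\big)^{-1}(1,0)^\top$$

converge in probability to the admissible weights that minimize (7). The resulting variance is

$$\sigma_m^2=\frac{(1-f)\mathcal L(1)}{f\alpha_1}+\big[(\mathbf J^\top\boldsymbol\Sigma^{-1}\mathbf J)^{-1}\big]_{1,1},$$

and it is estimated by the same substitution. No sum over the $2^n$ link patterns is needed.

The model can also be checked. Let $\mathbf y$ have entries $Y_2(s_l,\tilde c)-\tilde\theta Y_1(s_l,\tilde c)$, with $m\geq3$. Under the conditions for asymptotic normality, the vector with entries $\tau_1\tau^{-1/2}\Delta(s_l)$ converges to $N(0,\boldsymbol\Sigma)$. So (13) gives

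$$\tilde\tau^{-1}\min_{\xi\in\mathbb R^2}(\mathbf y-\hat{\mathbf J}\xi)^\top\hat{\boldsymbol\Sigma}^{-1}(\mathbf y-\hat{\mathbf J}\xi)\overset D\to\chi^2_{m-2}.$$

## 6 Conclusions

In this design, the covered portion can take the place of a parametric law for the heterogeneity. If the person effects have a common law, a number of sites logarithmic in the population size is enough for inference at the parametric rate. The limiting variance does not depend on how fast $n$ grows beyond the threshold, and nothing is lost by having to estimate $a$ and $b$.

The common law is a substantive assumption. The statistic of Section 5 checks it where people are visible. It cannot detect an excess of invisible people outside the frame, which is the obstruction behind the result of Link (2003). Theorem 4 shows that even freeing the scale has a severe cost. When $\sigma_1$ and $\sigma_2$ are estimated separately, a locally uniform parametric rate must therefore come from the assumed shape of the law.

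The exact constant in Theorem 3 was obtained only under condition E. For overlapping or very distant site effects, Theorem 1 still gives a logarithmic sufficient condition, but we have not found the best constant. Finally, the tolerance in $\mathcal H$ and the interval $I$ were chosen to make the proofs simple. Their choice in samples of realistic size needs numerical study.

## References

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Coull, B. A. and Agresti, A. (1999). The use of mixed logit models to reflect heterogeneity in capture-recapture studies. *Biometrics* 55, 294–301.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. *SERIEs* 14, 379–416.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika* 63, 435–447.

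Farcomeni, A. and Tardella, L. (2012). Identifiability and inferential issues in capture-recapture experiments with heterogeneous detection probabilities. *Electronic Journal of Statistics* 6, 2602–2626.

Félix-Medina, M. H. (2015). Combining cluster sampling and link-tracing sampling to estimate the size of a hidden population: asymptotic properties of the estimators. Technical report FCFM-UAS-2015-01, Universidad Autónoma de Sinaloa.

Félix-Medina, M. H. and Domínguez-Molina, J. A. (2012). Combining cluster sampling and link-tracing sampling: estimating the size of a hidden population in the presence of heterogeneous link-probabilities modeled by a latent-class model. *JSM Proceedings*, American Statistical Association.

Félix-Medina, M. H., Monjardin, P. E. and Aceves-Castro, A. N. (2015). Combining link-tracing sampling and cluster sampling to estimate the size of a hidden population in presence of heterogeneous link-probabilities. *Survey Methodology* 41, 349–376.

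Félix-Medina, M. H. and Thompson, S. K. (2004). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations. *Journal of Official Statistics* 20, 19–38.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

Holzmann, H., Munk, A. and Zucchini, W. (2006). On identifiability in capture-recapture models. *Biometrics* 62, 934–936.

Laska, E. M. and Meisner, M. (1993). A plant-capture method for estimating the size of a population from a single sample. *Biometrics* 49, 209–220.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

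Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Annals of Statistics* 35, 917–930.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sanathanan, L. (1972). Estimating the size of a multinomial population. *Annals of Mathematical Statistics* 43, 142–152.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wolter, K. M. (1990). Capture-recapture estimation in the presence of a known sex ratio. *Biometrics* 46, 157–162.
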